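\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{prop}{PROPOSITION}[section]
\newtheorem{lem}{LEMMA}[section]
\theoremstyle{definition}
\newtheorem{assum}{ASSUMPTION}[section]
\newtheorem{exam}{EXAMPLE}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent=20pt\hangafter=1 }

\begin{document}

\title{Removing the estimation effect in tests of the error distribution for long vector autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of the error distribution are computed from residuals. When $q$ lags are fitted to $n$ observations, the classical theory of such tests stops at $q\approx\sqrt n$. We determine how far it can be taken for zero-mean vector autoregressions of fixed dimension, with a uniformly stable and bounded lag polynomial and i.i.d.\ errors having four moments. The coefficients need not be sparse or decay with the lag. First, for $q=o(n/\log^3n)$ and a class of analytic null densities, a corrected kernelized Stein statistic is asymptotically equivalent to the statistic computed from the unobserved errors. This holds under the null and under every alternative. For $q\ge n$, no non-normal null has a uniformly valid consistent test. Second, let the error density have Sobolev smoothness $s\ge1$, and measure loss in a Sobolev norm of order $-a$, where $a\ge1$ exceeds half the dimension. For $q=o(n/\log^3n)$, the minimax rate for estimating the error distribution is exactly
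$$n^{-1/2}+\{q/(n\log n)\}^{(s+a)/2},$$
and the empirical distribution of the errors can be recovered uniformly up to $o_p(n^{-1/2})$ if and only if $q=o(n^{1-1/(s+a)}\log n)$.
\end{abstract}

\noindent{\it Keywords and phrases}: Estimation effect; Kernelized Stein discrepancy; Long autoregression; Minimax rate; Residual empirical process.

\section{Introduction}

Let $Y_1,\dots,Y_n$ be observations of a stationary $d$-dimensional vector autoregression (VAR)
\begin{equation}\label{model}
Y_t=A_1Y_{t-1}+\dots+A_qY_{t-q}+\eps_t=\Theta X_t+\eps_t,\qquad \eps_t=\Sigma^{1/2}\eta_t,
\end{equation}
where $\Theta=(A_1,\dots,A_q)$ and $X_t=(Y_{t-1}^\top,\dots,Y_{t-q}^\top)^\top$. The $\eta_t$ are independent and identically distributed (i.i.d.) with mean zero, identity covariance matrix and law $p$. Both $\Theta$ and $\Sigma$ are unknown. Interval forecasts, density forecasts and risk measures usually rely on a postulated density $p_0$ for $\eta_t$, which leads to the hypotheses
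\begin{equation}\label{hyp}
H_0:p=p_0\quad\text{versus}\quad H_1:p\ne p_0 .
\end{equation}
We take $\Sigma^{1/2}$ to be the lower triangular Cholesky factor. For a spherical $p_0$, such as the normal or Student density, the choice of root does not affect (\ref{hyp}).

A test of (\ref{hyp}) has to use residuals in place of the errors. The resulting change in its behavior is called the estimation effect. Luo, Zhu, Gong and Li (2020) proposed a test based on the kernelized Stein discrepancy (KSD) of Liu et al.\ (2016) and Chwialkowski et al.\ (2016), for general parametric mean and covariance models. Their test reaches heavy-tailed and skewed nulls that are not covered by Bai and Chen (2008) or Henze et al.\ (2019). Their theory removes the estimation effect by keeping only $o(\sqrt n)$ residuals, and it holds the number of parameters fixed. For a fixed number of parameters one can also derive the effect and bootstrap it (Key et al., 2025; Br\"uck et al., 2025), or use moment conditions that are insensitive to it to first order (Bontemps and Meddahi, 2012; Escanciano and de U\~na-\'Alvarez, 2026).

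Multivariate models are rarely small, however. One design of Luo et al.\ (2020) has 15 lagged regressors per equation and $n=100$. A fit with $q$ lags perturbs each error by a quantity with variance of order $q/n$. This shifts smooth residual averages by order $q/n$, which exceeds the sampling error once $q\gg\sqrt n$. For regression with fixed design, Mammen (1996) showed that such a bias dominates the residual empirical process in that range; see also Chen and Lockhart (2001). El Karoui and Purdom (2018) used deconvolution of regression residuals to repair the bootstrap in high dimensions. For autoregressions, the theory goes back to Boldin (1982), and Kreiss (1991) and Lee and Wei (1999) let the order grow. The results known to us that recover the empirical distribution of general autoregressive errors up to $o_p(n^{-1/2})$ all use an order below $\sqrt n$.

This paper asks whether the barrier at $\sqrt n$ belongs to the problem or only to the use of ordinary residuals. We work with fixed $d$, a uniformly stable and bounded lag polynomial, and four moments, and we obtain two answers.

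(1) For the KSD with a fixed Gaussian kernel, the estimation effect of $\Theta$ can be removed for all $q=o(n/\log^3n)$ (Theorem \ref{thm:ksd}). The null density must satisfy an analyticity condition, which holds for the normal, skew-normal and Student $t_\nu$ ($\nu>4$) densities. Our statistic tracks the one computed from the true errors under every error law, so the correction costs no asymptotic power. The range of $q$ is optimal up to the logarithmic factor (Proposition \ref{prop:n}).

(2) For the error distribution as a whole there is a barrier, and we locate it exactly. The unknown coefficients impose a resolution limit of order $\{q/(n\log n)\}^{1/2}$. Coarser features of the error law can be recovered (Theorem \ref{thm:cf}), while oscillations of a normal density that are finer and have bounded slope escape every test (Theorem \ref{thm:hide}). This gives the exact minimax rate over Sobolev classes, and a necessary and sufficient condition for the estimation effect to be removable (Theorem \ref{thm:minimax}). For $d=1$, the $L_2$ distance between distribution functions, and a density with $s\ge1$ square integrable derivatives, the condition is
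$$q=o\big(n^{s/(s+1)}\log n\big).$$
The classical barrier is therefore real, up to a factor $\log n$, for one derivative, and it is not real for smoother densities.

Our upper bounds combine several known ideas. Estimating the terms of a Taylor series by products of independent unbiased estimators is the principle behind Robins et al.\ (2008), Zhou et al.\ (2021) and Koltchinskii and Li (2023). Gaining a logarithm from polynomials of degree $\log n$ goes back to Lepski et al.\ (1999) and Cai and Low (2011). We also use the median device of Nemirovsky and Yudin (1983), the iterate averaging of Polyak and Juditsky (1992), and gradient steps on separated blocks as in Jain et al.\ (2021). The difficulties specific to (\ref{model}) are that least squares is biased and that the dependence can extend over nearly the whole sample. In the lower bound, the oscillating density is familiar from deconvolution (Fan, 1991). Here, however, the blur is produced by one parameter shared by all observations, and the regressors are themselves functions of the errors. We handle this by changing the error law one date at a time, backward in time, and moving the parameter into the complex domain at each step.

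Section 2 constructs the statistic. Section 3 gives its asymptotics and its critical values. Section 4 contains the lower bounds and the minimax rate, and Section 5 concludes. All proofs are in the Appendices.

\section{Corrected KSD statistic}

\subsection{Preliminaries on the KSD}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $s_{p_0}=\nabla\log p_0$, fix $\sigma>0$, and let $\mathcal H$ be the space of $\mathbb C^d$-valued functions that are square integrable under $N(0,\sigma^{-2}\I_d)$. For $x\in\R^d$, define $\xi(x)\in\mathcal H$ by
$$\xi(x)(w)=\{s_{p_0}(x)+\ii w\}e^{\ii w^\top x},\qquad w\in\R^d .$$
Then $\langle\xi(x),\xi(x')\rangle_{\mathcal H}$ is the Stein kernel generated by the Gaussian kernel $\exp\{-|x-x'|^2/(2\sigma^2)\}$, and the KSD between $p$ and $p_0$ is $\|E\xi(\eta_t)\|_{\mathcal H}^2$.

Let $P$ be the law of $\eps_t$ and $P_n$ the empirical law of $\eps_1,\dots,\eps_n$. Their characteristic functions are $\varphi$ and $\varphi_n$. If the errors were observed, we would use the oracle statistic
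\begin{equation}\label{oracle}
\mathbb S^\circ=\Big\|\frac1n\sum_{t=1}^n\xi(\Sigma_n^{-1/2}\eps_t)\Big\|_{\mathcal H}^2,\qquad \Sigma_n=\frac1n\sum_{t=1}^n\eps_t\eps_t^\top .
\end{equation}
With Cholesky factors, $\Sigma_n^{-1/2}\eps_t$ is a function of $\eta_1,\dots,\eta_n$ alone. The law of $\mathbb S^\circ$ thus depends only on $p$, $p_0$, $\sigma$ and $n$.

\subsection{The corrected statistic}

Let $\kappa\ge1$ be the constant in Assumptions \ref{as1}--\ref{as2} below, and let $c_0$ be a large constant that depends only on $\kappa$ and $d$. Put
$$K=\lceil\log n\rceil,\quad J=\lceil c_0\log n\rceil,\quad \ell=\lceil c_0q\log n\rceil,\quad m=\Big\lfloor\frac n{20KJ}\Big\rfloor,\quad \gamma=\frac1{4\kappa^3}.$$
We use two sets of dates,
$$\mathcal I_1=\{2\ell+1,\dots,\lfloor n/2\rfloor\},\qquad \mathcal I_2=\{\lfloor n/2\rfloor+2\ell+1,\dots,n\},$$
which together have $n_0=n-4\ell$ elements.

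Step 1. In each set choose $4KJ$ blocks of $m$ consecutive dates, with at least $2\ell$ dates between any two blocks. This is possible for large $n$ if $q=o(n/\log^3n)$. Divide the blocks into $2K$ groups of $2J$. For a group $B_1,\dots,B_{2J}$, start from $\Theta_0=0$ and compute
\begin{equation}\label{sgd}
\Theta_j=\Theta_{j-1}+\frac\gamma m\sum_{t\in B_j}(Y_t-\Theta_{j-1}X_t)X_t^\top,\qquad \wh\Theta=\frac1J\sum_{j=J+1}^{2J}\Theta_j .
\end{equation}
Each of the two sets yields $2K$ estimators in this way.

Step 2. For $t$ in one set, take the estimators $\wh\Theta_1,\dots,\wh\Theta_{2K}$ from the other set and form the residuals $e_{t,l}=Y_t-\wh\Theta_lX_t$. Let $\bar e_t$ be the coordinatewise lower median of $e_{t,K+1},\dots,e_{t,2K}$.

Step 3. With $\omega_k=(K-k)!/K!$, define for smooth $f$
\begin{equation}\label{Phat}
\wh Pf=\frac1{n_0}\sum_{t\in\mathcal I_1\cup\mathcal I_2}\ \sum_{S\subseteq\{1,\dots,K\}}\omega_{|S|}\,\nabla^{|S|}f(\bar e_t)\big[e_{t,l}-\bar e_t:\ l\in S\big].
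\end{equation}
The bracket lists the directions in which the derivative is taken, and the term with $S=\emptyset$ is $f(\bar e_t)$.

The reason for (\ref{Phat}) is that $e_{t,1},\dots,e_{t,K}$ are close to independent unbiased measurements of $\eps_t$. The inner sum is then nearly unbiased for the Taylor polynomial of degree $K$ of $f(\eps_t)$ around $\bar e_t$.

Put $\wh\varphi(u)=\wh P(e^{\ii u^\top x})$ and $\wh\Sigma=\wh P(xx^\top)$, where $\wh P$ acts on the variable $x$. For $\wh\varphi(u)$, the inner sum in (\ref{Phat}) is a combination of elementary symmetric polynomials and takes $O(K^2)$ operations. The corrected KSD statistic is
\begin{equation}\label{Shat}
\wh{\mathbb S}=\big\|\wh P\,\xi(\wh\Sigma^{-1/2}x)\big\|_{\mathcal H}^2 .
\end{equation}
We set $\wh{\mathbb S}$ or $\mathbb S^\circ$ to zero when the matrix that it inverts is not positive definite.

\section{Asymptotic theory}

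\subsection{Technical assumptions}

The dimension $d$ and the constant $\kappa$ are fixed, while $q$, $\Theta$ and $P$ may change with $n$. Let $A(z)=\I_d-\sum_{j=1}^qA_jz^j$.

\begin{assum}\label{as1}
For $|z|\le1$, $A(z)$ is invertible, $\|A(z)\|\le\kappa$ and $\|A(z)^{-1}\|\le\kappa$.
\end{assum}

\begin{assum}\label{as2}
$E\eps_t=0$, $\Sigma\succeq\kappa^{-1}\I_d$ and $E|\eps_t|^4\le\kappa$.
\end{assum}

\begin{assum}\label{as3}
$\sqrt{n\log n}\le q=o(n/\log^3n)$.
\end{assum}

\begin{assum}\label{as4}
The null density $p_0$ is positive and continuously differentiable on $\R^d$, with mean zero, identity covariance matrix and finite fourth moments. Moreover,
$$s_{p_0}(x)=\sum_{|\beta|\le2}x^\beta\int e^{\ii v^\top x}\mu_\beta(dv),$$
where $\beta$ is a multi-index and the $\mathbb C^d$-valued measures $\mu_\beta$ satisfy $\int e^{b_0|v|}|\mu_\beta|(dv)<\infty$ for some $b_0>0$.
\end{assum}

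Let $\mathcal M_q$ be the set of pairs $(\Theta,P)$ that satisfy Assumptions \ref{as1}--\ref{as2}. Assumption \ref{as1} keeps the spectral density between two positive constants. It allows all coefficients to be nonzero, and it allows $A_q$ to be of order one. Assumption \ref{as2} does not require a density. The lower bound in Assumption \ref{as3} is a convention, since zero coefficients can be appended to a shorter model. Assumption \ref{as4} restricts only the null. It covers the three families treated by Luo et al.\ (2020).

\begin{exam}
For the normal density, $s_{p_0}(x)=-x$, and the $\mu_\beta$ are multiples of the point mass at zero.
\end{exam}

\begin{exam}
For the standardized $t_\nu$ density with $\nu>4$, $s_{p_0}(x)=-(\nu+d)x/(\nu-2+|x|^2)$. With $Z\sim N(0,\I_d)$,
$$(\nu-2+|x|^2)^{-1}=\int_0^\infty e^{-(\nu-2)r}\,Ee^{\ii\sqrt{2r}Z^\top x}\,dr,$$
and the mixing measure has an exponential moment.
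\end{exam}

\begin{exam}
A skew-normal score is an affine function plus a constant vector times $M(z)=\phi(z)/\Phi(z)$. Here $z$ is affine in $x$, and $\phi,\Phi$ are the standard normal density and distribution function. We have $1/M(z)=\int_0^\infty e^{zr-r^2/2}dr$. For real $z$ and $y$, this gives $M(z)/M(z+\ii y)=Ee^{\ii yT}$, where $T$ is a truncated normal variable with variance at most one. Hence $|M(z+\ii y)|\le M(z)/(1-y^2/2)\le C(1+|z|)$ for $|y|\le1/2$. The function $M(z)/(1+z^2)$ is thus analytic in this strip and uniformly square integrable along its horizontal lines. By the Paley--Wiener theorem, its Fourier transform is integrable against $e^{|v|/4}$.
\end{exam}

\subsection{Asymptotics of $\wh\varphi$ and $\wh{\mathbb S}$}

Put $h=h_n=(q\log n/n)^{1/2}$. All our upper bounds come from the following comparison with the empirical characteristic function of the true errors.

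\begin{thm}\label{thm:cf}
Suppose Assumptions \ref{as1}--\ref{as3} hold. There are a constant $C=C(\kappa,d)$ and events $\mathcal E_n$, whose probabilities tend to one uniformly over $\mathcal M_q$, such that for large $n$, all $u\in\R^d$ and all $|\beta|\le2$,
\begin{align}
E\big[\one_{\mathcal E_n}|\wh\varphi(u)-\varphi_n(u)|^2\big]&\le C\,\frac{h^2}n\,|u|^2\big\{1+|u|^2|\varphi(u)|^2\big\}e^{Ch|u|},\label{cf1}\\
E\big[\one_{\mathcal E_n}|\partial^\beta(\wh\varphi-\varphi_n)(u)|^2\big]&\le C\,\frac{h^2}n\,(1+|u|)^4e^{Ch|u|}.\label{cf2}
\end{align}
\end{thm}

At a fixed frequency the difference is $O_p(h/\sqrt n)=o_p(n^{-1/2})$, so the usual term of order $q/n$ has disappeared. The bound remains useful up to frequencies that are a small multiple of $(\log n)/h$.

\begin{thm}\label{thm:ksd}
Suppose Assumptions \ref{as1}--\ref{as4} hold.

(i) Uniformly over $\mathcal M_q$, whether or not $H_0$ is true,
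$$\big|(n\wh{\mathbb S})^{1/2}-(n\mathbb S^\circ)^{1/2}\big|=O_p(h)=o_p(1).$$

(ii) Under $H_0$, $n\wh{\mathbb S}$ and $n\mathbb S^\circ$ converge in distribution to $\|\mathcal Z\|_{\mathcal H}^2$, uniformly in $(\Theta,\Sigma)$. Here $\mathcal Z$ is a nonzero centered Gaussian element of $\mathcal H$ whose law depends only on $p_0$ and $\sigma$.

(iii) For every fixed law $p\ne p_0$, $n\wh{\mathbb S}\to\infty$ in probability, uniformly in $(\Theta,\Sigma)$.
\end{thm}

\subsection{The computation of critical values}

Let $c_{n,\alpha}$ be the upper $\alpha$ quantile of $n\mathbb S^\circ$ for an i.i.d.\ sample from $p_0$. It can be simulated without generating or fitting a time series, and it does not depend on $q$. The distribution function of $\|\mathcal Z\|^2_{\mathcal H}$ is continuous and strictly increasing on $[0,\infty)$, so $c_{n,\alpha}$ converges to its upper $\alpha$ quantile $c_\alpha$.

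By Theorem \ref{thm:ksd}, the test that rejects when $n\wh{\mathbb S}>c_{n,\alpha}$ has size tending to $\alpha$ uniformly, and it is consistent. Consider any sequence of alternatives along which $n\mathbb S^\circ$ has a limit law with no atom at $c_\alpha$. By part (i), the test has the same limiting power there as the oracle test.

\section{Limits to removing the estimation effect}

We first note that the range of $q$ in Theorem \ref{thm:ksd} cannot be enlarged by more than a logarithmic factor.

\begin{prop}\label{prop:n}
Let $p_0$ be non-normal, with mean zero, identity covariance matrix and finite fourth moments, and let $\kappa$ be large enough. There is a fixed $p\ne p_0$ with the following property. Whenever $q\ge n$, some member of $\mathcal M_q$ with $\eta_t\sim p_0$ and some member with $\eta_t\sim p$ give the same law to $(Y_1,\dots,Y_n)$.
\end{prop}

The next result shows that the frequency range of Theorem \ref{thm:cf} has the best possible order. Let $\phi_d$ be the $N(0,\I_d)$ density, and let $Q_{\lambda,\tau}$ be the law on $\R^d$ with density proportional to
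$$\phi_d(x)\{1+\tau\cos(\lambda x_1)\}.$$

\begin{thm}\label{thm:hide}
Suppose Assumption \ref{as3} holds and $\kappa\ge2d(d+2)$. There is an absolute constant $C_*$ such that, if
$$\lambda_n\ge C_*(n\log n/q)^{1/2}\quad\text{and}\quad 0<\tau_n\le1/\lambda_n,$$
then every sequence of tests $\psi_n=\psi_n(Y_1,\dots,Y_n)\in[0,1]$ satisfies
$$\inf_\Theta E_{\Theta,Q_{\lambda_n,\tau_n}}\psi_n\le\sup_\Theta E_{\Theta,N(0,\I_d)}\psi_n+o(1),$$
where $\Theta$ ranges over the coefficients allowed by Assumption \ref{as1}.
\end{thm}

For the smallest $\lambda_n$ and the largest $\tau_n$ in the theorem, $n\tau_n^2\asymp q/\log n\to\infty$. The two laws could then be told apart with probability tending to one if the errors were observed.

We now combine the upper and lower bounds. For $a\ge1$ with $a>d/2$, define
$$\|f\|_{-a}^2=\int_{\R^d}|f(u)|^2\,|u|^{-2}(1+|u|^2)^{1-a}\,du .$$
Applied to a difference of characteristic functions, this is a Sobolev distance of order $-a$ between the two laws. For $d=a=1$, $\|f\|_{-1}^2$ equals $2\pi\int(F-G)^2dx$, where $F$ and $G$ are the two distribution functions. Let
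$$\mathcal M_{q,s}=\Big\{(\Theta,P)\in\mathcal M_q:\ \int(1+|u|^2)^s|\varphi(u)|^2du\le R^2\Big\},$$
where $R$ is fixed and the inequality is strict for $N(0,\I_d)$. Put
$$\Delta_n=\Big(\frac q{n\log n}\Big)^{(s+a)/2}.$$

\begin{thm}\label{thm:minimax}
Let $s\ge1$, $a\ge1$, $a>d/2$, $\kappa\ge2d(d+2)$ and $1\le q=o(n/\log^3n)$.

(i) There is an estimator $\wt\varphi$ such that, uniformly over $\mathcal M_{q,s}$,
$$\|\wt\varphi-\varphi_n\|_{-a}=O_p(\Delta_n)+o_p(n^{-1/2}),\qquad \|\wt\varphi-\varphi\|_{-a}=O_p(n^{-1/2}+\Delta_n).$$

(ii) There is $c>0$ such that, with the infimum taken over all estimators,
$$\liminf_{n\to\infty}\ \inf_{\wt\varphi}\ \sup_{\mathcal M_{q,s}}\ \Pr\big\{\|\wt\varphi-\varphi\|_{-a}\ge c\,(n^{-1/2}+\Delta_n)\big\}\ge1/4 .$$

(iii) An estimator with $\|\wt\varphi-\varphi_n\|_{-a}=o_p(n^{-1/2})$ uniformly over $\mathcal M_{q,s}$ exists if and only if
$$q=o\big(n^{1-1/(s+a)}\log n\big).$$
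\end{thm}

The estimator in (i) is $\wh\varphi(u)\one\{|u|\le\delta(\log n)/h\}$ for a small constant $\delta$. If necessary, the order is first raised to $\lceil\sqrt{n\log n}\rceil$.

\section{Concluding remarks}

In a long VAR, the estimation effect has two parts. The bias of order $q/n$, which stops the usual residual theory at $q\approx\sqrt n$, can be removed. The loss of resolution below the scale $\{q/(n\log n)\}^{1/2}$ cannot be removed by any method. A KSD with a fixed Gaussian kernel is insensitive to the second part, which is why it tolerates almost as many lags as observations. For Sobolev distances, the second part determines the exact threshold in Theorem \ref{thm:minimax}.

Our results concern a VAR without intercept and with constant conditional covariance. We do not treat GARCH errors or the Kolmogorov--Smirnov distance, and orders between $n/\log^3n$ and $n$ remain open. The construction uses a known bound $\kappa$, and its block sizes were chosen for the proofs. We have not studied its finite-sample performance.

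\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\setcounter{lem}{0}
\section*{Appendices}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $q$, $u$ or the member of the model class. All statements are for large $n$, and all limits are uniform over the class.

\subsection{Two lemmas}

Write $A(z)^{-1}=\sum_{j\ge0}\Psi_jz^j$, so that $Y_t=\sum_{j\ge0}\Psi_j\eps_{t-j}$. Let $\wt Y_t=\sum_{j=0}^{\ell}\Psi_j\eps_{t-j}$, let $\wt X_t$ be the vector of its $q$ lags, and put $\Gamma=E\wt X_t\wt X_t^\top$. The pair $(\wt X_t,\eps_t)$ is a function of $\eps_{t-2\ell},\dots,\eps_t$. For a set $B$ of consecutive dates, define
$$\wt\Gamma_B=\frac1{|B|}\sum_{t\in B}\wt X_t\wt X_t^\top,\qquad \wt S_B=\frac1{|B|}\sum_{t\in B}\eps_t\wt X_t^\top,\qquad \bar X_B=\frac1{|B|}\sum_{t\in B}\wt X_t .$$
Define $\Gamma_B$ and $S_B$ in the same way, with $X_t$ in place of $\wt X_t$.

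\begin{lem}\label{lem1}
Under Assumptions \ref{as1}--\ref{as3}, the following hold.

(i) $\|\Psi_j\|\le2\kappa e^{-cj/q}$, and $\gamma\I\preceq\Gamma\preceq\gamma^{-1}\I$.

(ii) For all $B$ and all $v\in\R^{dq}$,
$$E|(\wt\Gamma_B-\Gamma)v|^2\le\frac{Cq|v|^2}{|B|},\qquad E|\wt S_Bv|^2\le\frac{C|v|^2}{|B|},\qquad E|\bar X_B|^2\le\frac{Cq}{|B|}.$$

(iii) For some constant $C_1$, $\Pr(\max_{1\le t\le n}|\wt X_t|^2>C_1q)\to0$.
\end{lem}

\noindent\textbf{Proof.} (i) Bernstein's inequality and the maximum principle give $\|A'(z)\|\le\kappa q|z|^q$ for $|z|\ge1$. For $1\le|z|\le1+c/q$ with $c$ small, it follows that $\|A(z)-A(z/|z|)\|\le1/(2\kappa)$. Hence $\|A(z)^{-1}\|\le2\kappa$ for $|z|\le1+c/q$, and Cauchy's estimate bounds $\Psi_j$. For large $c_0$ we get $\sum_{j>\ell}\|\Psi_j\|\le n^{-30}$. The singular values of $\sum_{j\le\ell}\Psi_jz^j$ on the unit circle therefore lie in $[1/(2\kappa),2\kappa]$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and the spectral representation gives the bounds on $\Gamma$.

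(ii) Let $\eps$ be a finite stack of errors. Treating diagonal and off-diagonal blocks separately and using Assumption \ref{as2}, we have $\mathrm{Var}(\eps^\top Q\eps)\le C\|Q\|_F^2$ for every matrix $Q$. Fix one coordinate of $\wt X_t$. Write the vector of its values over $t\in B$ as $F_1\eps$, and write $(v^\top\wt X_t)_{t\in B}=F_2\eps$. The proof of (i) gives $\|F_1\|\le2\kappa$ and $\|F_2\|_F^2\le C|B||v|^2$. Thus
\begin{equation}\label{quad}
\mathrm{Var}(\eps^\top F_1^\top F_2\eps)\le C\|F_1\|^2\|F_2\|_F^2\le C|B||v|^2 .
\end{equation}
Dividing by $|B|^2$ and summing over the $dq$ coordinates proves the first bound. The second holds because the summands are martingale differences. The third follows from $\|F_1\|\le2\kappa$.

(iii) Partition the dates into intervals of length $q$. On each interval, $\sum_t|\wt Y_t|^2$ has mean at most $Cq$, and variance at most $Cq$ by (\ref{quad}). By Chebyshev's inequality, the probability that one of the $O(n/q)$ relevant sums exceeds its mean by $q$ is $O(n/q^2)=o(1)$. Each $|\wt X_t|^2$ is bounded by the total of two such sums. \qed

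\medskip
From now on, $\mathcal I$ is one of $\mathcal I_1,\mathcal I_2$, and $\wh\Theta_1,\dots,\wh\Theta_{2K}$ come from the other set. For $t\in\mathcal I$, put $b_{t,l}=e_{t,l}-\eps_t=(\Theta-\wh\Theta_l)X_t$.

\begin{lem}\label{lem2}
Under Assumptions \ref{as1}--\ref{as3}, there are i.i.d.\ centered random matrices $\zeta_1,\dots,\zeta_{2K}$, independent of $\{\eps_t:\min\mathcal I-2\ell\le t\le\max\mathcal I\}$, such that
\begin{equation}\label{zeta}
E|\zeta_lv|^2\le C\,\frac{\log n}n\,|v|^2\quad\text{for all }v\in\mathbb C^{dq},
\end{equation}
and the event $\mathcal E'=\{\max_{t\in\mathcal I}\max_l|b_{t,l}-\zeta_l\wt X_t|\le n^{-2}\}$ has probability tending to one.
\end{lem}

\noindent\textbf{Proof.} Fix a group of blocks. By (\ref{sgd}), $D_j=\Theta-\Theta_j$ satisfies
$$D_j=D_{j-1}(\I-\gamma\Gamma_{B_j})-\gamma S_{B_j},\qquad D_0=\Theta .$$
Parseval's identity gives $\|\Theta\|_F\le C$. Define $\wt D_j$ by the same recursion with $\wt\Gamma_{B_j}$ and $\wt S_{B_j}$. Put $\bar D=J^{-1}\sum_{j=J+1}^{2J}\wt D_j$ and $\zeta=\bar D-E\bar D$. Because of the gaps, the pairs $(\wt\Gamma_B,\wt S_B)$ are i.i.d.\ over all blocks and independent of the errors listed in the lemma. This proves the independence claims.

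Let $T=\I-\gamma\Gamma$, so that $\|T\|\le\varrho:=1-\gamma^2$. Then
$$\wt D_j=\wt D_{j-1}T-\gamma N_j,\qquad N_j=\wt D_{j-1}(\wt\Gamma_{B_j}-\Gamma)+\wt S_{B_j},$$
and the $N_j$ are martingale differences. In particular $E\wt D_j=\Theta T^j$, and $\|E\bar D\|\le n^{-5}$ for large $c_0$.

Put $M_j=\sup_{|v|=1}E|\wt D_jv|^2$. Since $\wt D_{j-1}$ is independent of $\wt\Gamma_{B_j}$, Lemma \ref{lem1}(ii) gives
$$E|N_jv|^2\le C(qM_{j-1}+1)|v|^2/m .$$
As $q/m\to0$, we obtain
\begin{equation}\label{rec}
M_j\le(\varrho^2+Cq/m)M_{j-1}+C/m\le\varrho M_{j-1}+C/m .
\end{equation}
Thus $M_j\le C$ for all $j$, and $M_j\le C/m$ for $j\ge J$ if $c_0$ is large. Solving the recursion from step $J$ gives
$$\bar D=\frac1J\Big(\wt D_JT_J-\gamma\sum_{j=J+1}^{2J}N_jT_j\Big),$$
where each $T_j$ is a sum of distinct powers of $T$, so that $\|T_j\|\le\gamma^{-2}$. The terms are orthogonal, and hence $E|\bar Dv|^2\le C|v|^2/(Jm)$. This proves (\ref{zeta}) for real $v$. For complex $v$, separate the real and imaginary parts.

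It remains to compare $D_j$ with $\wt D_j$. Let $\Pi_{kj}=\prod_{r=k+1}^j(\I-\gamma\wt\Gamma_{B_r})$. The argument for (\ref{rec}), without the terms $\wt S_B$, gives $E\|\Pi_{kj}\|_F^2\le dq$. Also $E\|\wt D_j\|_F^2\le Cq$. By Markov's inequality and a union bound, with probability tending to one,
$$|X_t|,\ |\wt X_t|,\ |\eps_t|,\ \|\wt D_j\|,\ \|\Pi_{kj}\|\le n\quad\text{and}\quad|X_t-\wt X_t|\le n^{-20}$$
for all $1\le t\le n$, all groups and all $k\le j$. We have
$$D_j-\wt D_j=-\gamma\sum_{k=1}^j\big\{D_{k-1}(\Gamma_{B_k}-\wt\Gamma_{B_k})+S_{B_k}-\wt S_{B_k}\big\}\Pi_{kj}.$$
On the event above, $\|\Gamma_{B_k}-\wt\Gamma_{B_k}\|$ and $\|S_{B_k}-\wt S_{B_k}\|$ are at most $2n^{-19}$. Induction on $j$ gives $\|D_j-\wt D_j\|\le n^{-15}$. Therefore $|b_{t,l}-\zeta_l\wt X_t|\le n^{-14}+n^{-19}+n^{-4}\le n^{-2}$. \qed

\subsection{Proofs of Theorems \ref{thm:cf}--\ref{thm:ksd}}

\noindent\textbf{Proof of Theorem \ref{thm:cf}.} Let $N=|\mathcal I|\asymp n$. For $u\in\mathbb C^d$, define
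\begin{equation}\label{G}
G(u;\bar b,b_1,\dots,b_K)=e^{\ii u^\top\bar b}\sum_{S\subseteq\{1,\dots,K\}}\omega_{|S|}\prod_{l\in S}\ii u^\top(b_l-\bar b).
\end{equation}
The median commutes with translations. The contribution of date $t$ to $\wh\varphi(u)$ is therefore $e^{\ii u^\top\eps_t}G_t(u)$, where $G_t$ is (\ref{G}) evaluated at $b_l=b_{t,l}$ and at the median $\bar b$ of $b_{t,K+1},\dots,b_{t,2K}$. Let $\wt G_t$ be the same expression with each $b_{t,l}$ replaced by $\zeta_l\wt X_t$, and let $\wt b_t$ be the corresponding median.

\emph{Step 1: the median.} Suppose $|\wt X_t|^2\le C_1q$. Given $\wt X_t$, the vectors $\zeta_l\wt X_t$ are independent, with second moments at most $Ch^2$ by (\ref{zeta}). Each has norm above $2e^2\sqrt C\,h$ with probability at most $(2e^2)^{-2}$. A coordinate of $\wt b_t$ can exceed this level in absolute value only if at least $K/2$ of the $K$ vectors do. This has probability at most $2^K(2e^2)^{-K}\le n^{-2}$. For a suitable $C_2$, put
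$$\chi_t=\one\{|\wt X_t|^2\le C_1q,\ |\wt b_t|\le C_2h\}.$$
By Lemma \ref{lem1}(iii), $\mathcal E''=\{\chi_t=1\text{ for all }t\in\mathcal I\}$ has probability tending to one.

Let $\mathcal A$ be the $\sigma$-field generated by $(\wt X_t,\eps_t)_{t\in\mathcal I}$ and $\zeta_{K+1},\dots,\zeta_{2K}$. The $\chi_t$ are $\mathcal A$-measurable, and $\zeta_1,\dots,\zeta_K$ are independent of $\mathcal A$.

\emph{Step 2: a single date.} For $r\ge0$ and $C_3=C_2+2$, put
$$L_t(r)=\chi_t\Big[e^{C_3hr}\sum_S\omega_{|S|}\prod_{l\in S}r\big(|\zeta_l\wt X_t|+C_3h\big)-1\Big].$$
The weights of the sets of size $k$ add up to $1/k!$. Conditional independence and Minkowski's inequality give
\begin{equation}\label{L}
\{EL_t(r)^2\}^{1/2}\le e^{Chr}-1\le Chr\,e^{Chr}.
\end{equation}
On $\mathcal E'\cap\mathcal E''$, corresponding arguments of $G_t$ and $\wt G_t$ differ by at most $\sqrt d\,n^{-2}$. Interpolate these arguments affinely with a complex parameter $z$. This gives an entire function $g$ with $g(0)=\wt G_t(u)$ and $g(1)=G_t(u)$. For $|z|\le n$ each argument moves by at most $h$, so $|g(z)-1|\le L_t(|u|)$. The Schwarz lemma gives the second of the two bounds
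\begin{equation}\label{single}
\chi_t|\wt G_t(u)-1|\le L_t(|u|),\qquad \one_{\mathcal E'\cap\mathcal E''}|G_t(u)-\wt G_t(u)|\le2L_t(|u|)/n,
\end{equation}
and the first follows directly from (\ref{G}).

\emph{Step 3: the time average.} Let $W(u)=N^{-1}\sum_{t\in\mathcal I}\{\wt G_t(u)-1\}$. We show that, for $u\in\mathbb C^d$,
\begin{equation}\label{W}
E\big[\one_{\mathcal E''}|W(u)|^2\big]\le C\,\frac{h^2}n\,(|u|^2+|u|^4)e^{Ch|u|}.
\end{equation}
Put $y_t=\ii u^\top\wt b_t$ and $z_{t,l}=\ii u^\top\zeta_l\wt X_t$. Expand the products in (\ref{G}) and use $\binom{K-j}r\omega_{j+r}=\omega_j/r!$. This gives
\begin{equation}\label{hoeff}
\wt G_t(u)=\sum_S\omega_{|S|}\,c_{|S|,t}\prod_{l\in S}z_{t,l},\qquad c_{j,t}=e^{y_t}\sum_{r=0}^{K-j}\frac{(-y_t)^r}{r!}.
\end{equation}
On $\mathcal E''$ we have $|c_{j,t}|\le e^{2|y_t|}\le e^{Ch|u|}$. For $x\ge0$, $\sum_{r\ge K}x^r/r!\le x\,e^{-2(K-1)}\exp(e^2x)$. Hence, on $\mathcal E''$,
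\begin{equation}\label{c01}
|c_{0,t}-1|+|c_{1,t}-1|\le Cn^{-2}h|u|e^{Ch|u|}.
\end{equation}

Let $H_{tt'}=E(z_{t,1}\bar z_{t',1}\mid\mathcal A)=\wt X_t^\top V\wt X_{t'}$, where $V=E(\zeta_1^\top u\bar u^\top\zeta_1)$. The matrix $V$ is Hermitian and positive semidefinite, and $\|V\|\le C|u|^2(\log n)/n$ by (\ref{zeta}). Given $\mathcal A$, terms of (\ref{hoeff}) with different sets $S$ are orthogonal, also at different dates. Therefore
\begin{equation}\label{orth}
E(|W|^2\mid\mathcal A)=\Big|\frac1N\sum_t(c_{0,t}-1)\Big|^2+\sum_{j=1}^K\frac{\omega_j}{j!}\cdot\frac1{N^2}\sum_{t,t'}c_{j,t}\bar c_{j,t'}H_{tt'}^j .
\end{equation}
We bound the parts of (\ref{orth}) on $\mathcal E''$. By (\ref{c01}), the first part is at most $Cn^{-4}h^2|u|^2e^{Ch|u|}$. The term $j=1$ is at most
$$\frac{\|V\|}K\Big|\frac1N\sum_tc_{1,t}\wt X_t\Big|^2\le\frac{C|u|^2}n\big(|\bar X_{\mathcal I}|^2+qn^{-4}e^{Ch|u|}\big),$$
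and $E|\bar X_{\mathcal I}|^2\le Cq/n\le Ch^2$. For $j\ge2$ we use $\omega_j\le1/\{K(j-1)!\}$, the bound $|H_{tt'}|\le Ch^2|u|^2$, and
$$\frac1{N^2}\sum_{t,t'}|H_{tt'}|^2=\mathrm{tr}(V\wt\Gamma_{\mathcal I}V\wt\Gamma_{\mathcal I})\le\|V\|^2\|\wt\Gamma_{\mathcal I}\|_F^2 .$$
Since $\sum_{k\ge0}x^{2k}/(k!)^2\le e^{2x}$, these terms total at most $K^{-1}\|V\|^2\|\wt\Gamma_{\mathcal I}\|_F^2e^{Ch|u|}$. Lemma \ref{lem1} gives $E\|\wt\Gamma_{\mathcal I}\|_F^2\le C(q+q^2/N)\le Cq$. The expected total is thus at most $Ch^2n^{-1}|u|^4e^{Ch|u|}$, and (\ref{W}) follows.

\emph{Step 4: conclusion.} For real $u$, on $\mathcal E'\cap\mathcal E''$,
\begin{align}
\frac1N\sum_{t\in\mathcal I}e^{\ii u^\top\eps_t}\{G_t(u)-1\}
&=\frac1N\sum_{t\in\mathcal I}\{e^{\ii u^\top\eps_t}-\varphi(u)\}\chi_t\{\wt G_t(u)-1\}+\varphi(u)W(u)\nonumber\\
&\quad+\frac1N\sum_{t\in\mathcal I}e^{\ii u^\top\eps_t}\{G_t(u)-\wt G_t(u)\}.\label{dec}
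\end{align}
Consider the filtration generated by all the $\zeta_l$ and by the errors from date $\min\mathcal I-2\ell$ to date $t$. The variables $\chi_t$, $\wt G_t$ and $L_t$ are predictable, and $\eps_t$ is independent of the past. The first term on the right of (\ref{dec}) is then an average of martingale differences. By (\ref{L}) and (\ref{single}), its second moment is at most $Ch^2n^{-1}|u|^2e^{Ch|u|}$. The second term is bounded by (\ref{W}), and the third by (\ref{L}) and (\ref{single}). The left side of (\ref{dec}) therefore obeys the bound in (\ref{cf1}) on $\mathcal E'\cap\mathcal E''$.

For the derivatives, apply the Leibniz rule to (\ref{dec}), and apply Cauchy's formula on the polydisc of radius one around $u$ to $\wt G_t-1$, $W$ and $G_t-\wt G_t$. By (\ref{single}), the derivatives of $\chi_t(\wt G_t-1)$ of order at most two are bounded by $CL_t(|u|+\sqrt d)$. On $\mathcal E'\cap\mathcal E''$, those of $G_t-\wt G_t$ are bounded by $CL_t(|u|+\sqrt d)/n$. Those of $W$ are controlled by (\ref{W}) and Minkowski's inequality. The derivatives of $\varphi$ are bounded. Those of $e^{\ii u^\top\eps_t}$ are bounded by $1+|\eps_t|^2$, which has a bounded second moment and is independent of $L_t$. The differentiated first term is still an average of martingale differences. This gives the bound in (\ref{cf2}) for the left side of (\ref{dec}).

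Let $\mathcal E_n$ be the intersection of the events $\mathcal E'\cap\mathcal E''$ for $\mathcal I_1$ and $\mathcal I_2$. We have proved (\ref{cf1})--(\ref{cf2}) with $\varphi_n$ replaced by the average over the $n_0$ retained dates. For any $f$, the averages of $f(\eps_t)$ over the retained dates and over all dates differ in mean square by
$$(n_0^{-1}-n^{-1})\mathrm{Var}f(\eps_1)\le Ch^2n^{-1}\mathrm{Var}f(\eps_1).$$
The variance is at most $C|u|^2$ for $f=e^{\ii u^\top x}$, and at most $C$ for $f=x^\beta e^{\ii u^\top x}$. The theorem follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:ksd}.} (i) By (\ref{cf2}) at $u=0$, $\wh\Sigma-\Sigma_n=O_p(h/\sqrt n)$. Also $\Sigma_n-\Sigma=O_p(n^{-1/2})$. With probability tending to one, $\wh\Sigma^{-1/2}$ and $\Sigma_n^{-1/2}$ thus lie in a fixed compact set $\mathcal B$ of invertible matrices, and they differ by $O_p(h/\sqrt n)$. Assumption \ref{as4} gives
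\begin{equation}\label{xi}
\|\nabla^j\xi(x)\|_{\mathcal H}\le C(1+|x|)^2,\qquad j=0,1,2 .
\end{equation}
Consequently,
$$\|P_n\xi(\wh\Sigma^{-1/2}x)-P_n\xi(\Sigma_n^{-1/2}x)\|_{\mathcal H}\le O_p(h/\sqrt n)\,P_n(1+|x|)^3=O_p(h/\sqrt n).$$

Put $D(u)=\sum_{|\beta|\le2}|\partial^\beta(\wh\varphi-\varphi_n)(u)|$, and let $\mu$ be the sum of the $|\mu_\beta|$ and the unit mass at zero. The exponential moments allow us to apply $\wh P$ under the integral in Assumption \ref{as4}. For all $B\in\mathcal B$, this gives
$$\big|(\wh P-P_n)\xi(Bx)(w)\big|\le C(1+|w|)\int D\{B^\top(w+v)\}\mu(dv).$$
The $N(0,\sigma^{-2}\I_d)$ density times $(1+|w|)^2$ is at most $Ce^{-b_0|w|}\le Ce^{b_0|v|}e^{-b_0|w+v|}$. By Minkowski's inequality and a change of variables,
$$\sup_{B\in\mathcal B}\|(\wh P-P_n)\xi(Bx)\|_{\mathcal H}^2\le C\int D(u)^2e^{-c|u|}du .$$
Since $h\to0$, (\ref{cf2}) shows that the right side is $O_p(h^2/n)$. The triangle inequality proves (i).

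(ii) By (i), it suffices to treat $\mathbb S^\circ$, and we may take $\Sigma=\I_d$. The function $\nabla p_0=s_{p_0}p_0$ is integrable, so $E\xi(\eta_1)=0$ under $H_0$. A Taylor expansion, (\ref{xi}) and the law of large numbers give
$$\frac1{\sqrt n}\sum_t\xi(\Sigma_n^{-1/2}\eta_t)=\frac1{\sqrt n}\sum_t\big\{\xi(\eta_t)+\mathcal L(\eta_t\eta_t^\top-\I_d)\big\}+o_p(1),$$
where $\mathcal L$ is the derivative at $\I_d$ of $\Sigma\mapsto E\xi(\Sigma^{-1/2}\eta_1)$. The summands are square integrable, so the central limit theorem in $\mathcal H$ applies. The functions $\xi(x)$, $x\in\R^d$, are exponential polynomials with distinct frequencies, and so they are linearly independent. Only finitely many of them can lie in the range of $\mathcal L$. The limit is therefore nonzero.

(iii) Here $\mathbb S^\circ\to\|E\xi(\eta_1)\|_{\mathcal H}^2$ in probability. Suppose this limit is zero. By continuity in $w$, the Fourier transform of the tempered distribution $s_{p_0}p-\nabla p$ vanishes. Since $p_0$ is smooth and positive, $\nabla(p/p_0)=0$ in the sense of distributions, and so $p=p_0$. For $p\ne p_0$ the limit is thus positive, and (i) gives the claim. \qed

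\subsection{Proofs of the results in Section 4}

\noindent\textbf{Proof of Proposition \ref{prop:n}.} Take $Y_t=Y_{t-n}/2+\eta_t$ with $\eta_t\sim p_0$. Then $Y_1,\dots,Y_n$ are i.i.d.\ with the law of $\sum_{j\ge0}2^{-j}\eta_j$. The same sample law arises from $\Theta=0$, $\Sigma=(4/3)\I_d$ and the law $p$ of $(\sqrt3/2)\sum_{j\ge0}2^{-j}\eta_j$. Suppose $p=p_0$. Iterating $k$ times represents $p_0$ as the law of a weighted sum of i.i.d.\ copies of $\eta_1$. The squared weights add up to one, and the largest weight is $(\sqrt3/2)^k$. The Lindeberg theorem then forces $p_0$ to be normal, a contradiction. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:hide}.} We let only the first coordinate have dynamics. The others are independent normal white noise under both hypotheses, so we may take $d=1$. Write $\lambda=\lambda_n$ and $\tau=\tau_n$. Then $\lambda^2/\log n\to\infty$ and $\tau\le1/4$. The normalizing constant of $Q_{\lambda,\tau}$ is $1+\tau e^{-\lambda^2/2}$.

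\emph{Step 1: an auxiliary model.} Draw $\theta\in\R^q$ from the density $\pi$ of $N(0,\I_q/n)$. Independently draw $y_{1-q},\dots,y_0$ i.i.d.\ $N(0,1)$. Generate
$$y_k=\theta^\top x_k+\eps_k,\qquad x_k=(y_{k-1},\dots,y_{k-q})^\top,\qquad 1\le k\le2n .$$
In Steps 2 and 3 we show that the two laws of $y=(y_{1-q},\dots,y_{2n})$, with normal errors and with errors from $Q_{\lambda,\tau}$, are at total variation distance $o(1)$.

We use twice the following consequence of Bernstein's inequality: the maximum modulus of a trigonometric polynomial of degree $r$ is at most twice its maximum over $8r$ equally spaced points. Together with a Gaussian tail bound, it shows that for an absolute constant $C$ the set
$$\mathcal T=\Big\{\theta:\ \max_{|z|\le1}\Big|\sum_{j=1}^q\theta_jz^j\Big|\le Ch\Big\}$$
has prior probability tending to one. Its members satisfy Assumption \ref{as1} with constant $2$. Note that $h=o(1/\log n)$.

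\emph{Step 2: a set of typical samples.} For a large absolute constant $C_4$, let $\mathcal G$ be the set of $y$ such that, for all $1\le k\ne t\le2n$,
\begin{equation}\label{good}
\frac q2\le|x_t|^2\le2q,\qquad |x_k^\top x_t|\le\frac q{8\log n},\qquad \Big\|\sum_{j=1}^{2n}x_jx_j^\top\Big\|\le C_4n .
\end{equation}
We claim that $\Pr(\mathcal G)\to1$ under normal errors.

Given $\theta\in\mathcal T$, we have $y=(\I-F)^{-1}Z$, with $Z$ standard normal and $\|F\|\le Ch$. The covariance matrix of $y$ is thus $\I+O(h)$ in operator norm. Each $x_k^\top x_t$ is a quadratic form in $y$ whose matrix has $q$ unit entries, in distinct rows and columns. Its mean is $q\one\{k=t\}+O(hq)$. By the Hanson--Wright inequality, it lies within $C\sqrt{q\log n}$ of its mean with probability at least $1-n^{-3}$. Both error terms are $o(q/\log n)$, which gives the first two conditions in (\ref{good}).

For the third, divide $\{1,\dots,2n\}$ into $O(n/q)$ intervals $B$ of length at most $q$. Let $f_B(z)=\sum_jy_jz^j$, where $j$ runs over the at most $2q$ dates that occur in $(x_k)_{k\in B}$. For $k\in B$, $v^\top x_k$ is the coefficient of $z^k$ in $f_B(z)\sum_jv_jz^j$. Parseval's identity gives
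$$\Big\|\sum_kx_kx_k^\top\Big\|\le\max_{|z|=1}\sum_B|f_B(z)|^2 .$$
For fixed $z$, the sum on the right has mean at most $Cn$, and its square root is a $C\sqrt q$-Lipschitz function of $Z$. By Gaussian concentration, the sum exceeds $C_4n/2$ with probability at most $e^{-cn/q}$. It is a trigonometric polynomial of degree at most $2q$, so a union bound over $16q$ points proves the claim.

\emph{Step 3: changing one error at a time.} Put $\eps_k(\theta)=y_k-\theta^\top x_k$. For $0\le t\le2n$, define
$$m_t(y)=\phi_q(x_1)\int_{\R^q}\prod_{k=1}^{2n}\phi\{\eps_k(\theta)\}\prod_{k>t}\big[1+\tau\cos\{\lambda\eps_k(\theta)\}\big]\pi(\theta)\,d\theta .$$
Then $m_{2n}$ is the density of $y$ under normal errors. The function $m_0$ is its density under $Q_{\lambda,\tau}$, multiplied by $(1+\tau e^{-\lambda^2/2})^{2n}=1+o(1)$. The difference $m_{t-1}-m_t$ equals $\tau$ times the real part of the expression for $m_t$ with the extra factor $e^{\ii\lambda\eps_t(\theta)}$ in the integrand.

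Fix $y\in\mathcal G$. That integrand is entire in $\theta$, and it has Gaussian decay when the imaginary part of $\theta$ is bounded. By Cauchy's theorem in the direction $x_t$, we may replace $\theta$ by
$$\theta-\ii\rho x_t,\qquad \rho=\frac{8\log n}{\lambda q}.$$
This replaces $\eps_k(\theta)$ by $\eps_k(\theta)+\ii v_k$, where $v_k=\rho x_k^\top x_t$. The moduli of the factors change as follows.

\begin{itemize}
\item The extra factor has modulus $e^{-\lambda\rho|x_t|^2}\le n^{-4}$.
\item The normal densities and the prior are multiplied in total by $\exp\{\frac12\sum_kv_k^2+\frac12n\rho^2|x_t|^2\}$.
\item For $k>t$ we have $\lambda|v_k|\le1$ by (\ref{good}). For real $r$ and $|v|\le1$, the number $1+\tau\cos(r+\ii v)$ has real part $1+\tau\cosh v\cos r\ge1/2$, and imaginary part at most $1.2\tau|v|$ in absolute value. Hence
$$|1+\tau\cos(r+\ii v)|\le(1+\tau\cosh v\cos r)\,e^{3\tau^2v^2}.$$
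\end{itemize}

By (\ref{good}), $\sum_kv_k^2\le2C_4\rho^2nq$. Since $\tau\lambda\le1$, the product of the exponential factors in the last two items is at most
$$\exp(C\rho^2nq)\le\exp(64C\,C_*^{-2}\log n)\le n,$$
if $C_*$ is large. Put $\tau_{k,t}=\tau\cosh(\min\{1,\lambda|v_k|\})\le1/2$. We have shown that, for $y\in\mathcal G$,
\begin{equation}\label{hyb}
|m_{t-1}(y)-m_t(y)|\le n^{-3}\phi_q(x_1)\int\prod_{k=1}^{2n}\phi\{\eps_k(\theta)\}\prod_{k>t}\big[1+\tau_{k,t}\cos\{\lambda\eps_k(\theta)\}\big]\pi(\theta)\,d\theta .
\end{equation}

The right side of (\ref{hyb}) is defined and nonnegative for all $y$. For $k>t$, the amplitude $\tau_{k,t}$ depends only on observations before date $k$. This is the reason for changing the errors backward in time. We can thus integrate out $y_{2n},y_{2n-1},\dots$ in turn, and each integration contributes a factor of at most $1+e^{-\lambda^2/2}$. The right side of (\ref{hyb}) has integral at most $2n^{-3}$. Summing over $t$ gives
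$$\int_{\mathcal G}|m_0-m_{2n}|\le4n^{-2}.$$
Step 2 showed that $\int_{\mathcal G}m_{2n}\to1$. The two laws of $y$ are therefore at total variation distance $o(1)$. This remains true when the prior is conditioned on $\mathcal T$.

\emph{Step 4: stationarity.} Fix $\theta\in\mathcal T$ and either error law. Let $y^*$ be the stationary solution driven by the same errors from date $1$ on. The difference $r_k=y_k-y_k^*$ solves the homogeneous recursion for $k\ge1$. It can thus be written as $r_k=\sum_{j=1-q}^0\Psi_{k-j}g_j$, where the $g_j$ depend only on the two sets of initial values and $E\sum_jg_j^2\le Cq$. By Lemma \ref{lem1}(i), $E|r_k|\le Cqe^{-cn/q}\le n^{-5}$ for $k>n$.

Condition on everything up to date $n$. The vectors $(y_k)_{n<k\le2n}$ and $(y^*_k)_{n<k\le2n}$ are then translates of the same invertible linear image of $(\eps_k)_{n<k\le2n}$. The inverse of the linear map has norm at most $2$. Since $\tau\lambda\le1$, both error densities have derivatives with bounded $L_1$ norm. The total variation distance between the laws of the two vectors is therefore at most $C\sqrt n\sum_{n<k\le2n}E|r_k|=o(1)$.

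It follows that the laws of a stationary sample of length $n$ under the two error laws, mixed over the conditioned prior, are at total variation distance $o(1)$. The average power of any test exceeds its average size by at most $o(1)$, which proves the theorem. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:minimax}.} Since $s+a\ge2$, we have $\Delta_n=o(n^{-1/2})$ for $q\le\lceil\sqrt{n\log n}\rceil$. In (i) we may thus raise $q$ until Assumption \ref{as3} holds. In the lower bounds involving $\Delta_n$, we need only consider subsequences along which that assumption holds. Note that $\Delta_n=(h/\log n)^{s+a}$.

(i) Let $U=\delta(\log n)/h$ and $\wt\varphi(u)=\wh\varphi(u)\one\{|u|\le U\}$. We have $E|\varphi_n|^2\le|\varphi|^2+1/n$. The expected contribution of $|u|>U$ to $\|\wt\varphi-\varphi_n\|_{-a}^2$ is therefore at most
$$CU^{-2(s+a)}+Cn^{-1}U^{d-2a}=O(\Delta_n^2)+o(n^{-1}).$$
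Let $b=\min(1,a-d/2)$. By (\ref{cf1}), the expected contribution of $|u|\le U$ on $\mathcal E_n$ is at most
$$Ch^2n^{-1+C_5\delta}\int_{|u|\le U}(1+|u|^2)^{1-a}\{1+|u|^2|\varphi(u)|^2\}\,du,$$
where $C_5$ is the constant in the exponent of (\ref{cf1}). The integral is at most $CU^{2-b}+R^2$, because $2a-b>d$ and $2-a\le s$. So this contribution is at most
\begin{equation}\label{low}
Cn^{-1+C_5\delta}h^b\log^2n .
\end{equation}
Put $\iota=1/\{4(s+a)\}$, and choose $\delta$ with $C_5\delta\le b\iota/2\le1/16$. If $h\le n^{-\iota}$, then (\ref{low}) is $o(n^{-1})$. If $h>n^{-\iota}$, then $\Delta_n^2\ge n^{-1/2}(\log n)^{-2(s+a)}$, and (\ref{low}) is $o(\Delta_n^2)$. This proves the first claim. The second follows because $E|\varphi_n(u)-\varphi(u)|^2\le C\min(1,|u|^2)/n$ and $a>d/2$.

(ii) Let $\varphi_0(u)=e^{-|u|^2/2}$, and let $e_1$ be the first unit vector. The characteristic function of $Q_{\lambda,\tau}$ is
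\begin{equation}\label{cfQ}
\varphi_{\lambda,\tau}(u)=\frac{\varphi_0(u)+\frac\tau2\{\varphi_0(u-\lambda e_1)+\varphi_0(u+\lambda e_1)\}}{1+\tau e^{-\lambda^2/2}} .
\end{equation}
Take $\lambda=C_*(n\log n/q)^{1/2}$ and $\tau=c\lambda^{-s}$ with $c$ small. Then $\tau\le1/\lambda$, because $s\ge1$. The law $Q_{\lambda,\tau}$ satisfies Assumption \ref{as2}. By (\ref{cfQ}), its Sobolev norm exceeds that of the normal law by at most $C\tau\lambda^s$, so it satisfies the constraint defining $\mathcal M_{q,s}$.

Let $\|\cdot\|_*$ be the seminorm obtained by restricting the integral in $\|\cdot\|_{-a}$ to $|u-\lambda e_1|\le1$. By (\ref{cfQ}),
\begin{equation}\label{sep}
\|\varphi_{\lambda,\tau}-\varphi_0\|_*\ge c\,\tau\lambda^{-a}\ge c_1\Delta_n
\end{equation}
for some $c_1>0$. Any estimator gives a test, which selects the nearer of $\varphi_0$ and $\varphi_{\lambda,\tau}$ in $\|\cdot\|_*$. By Theorem \ref{thm:hide}, the worst-case probability of a loss of at least $c_1\Delta_n/2$ is at least $1/2-o(1)$.

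For the term $n^{-1/2}$, take $\Theta=0$, and compare $N(0,\I_d)$ with $Q_{1,\tau}$ for $\tau=cn^{-1/2}$. By (\ref{cfQ}), they are separated by a constant multiple of $\tau$. The $\chi^2$ divergence between the two sample laws is at most $e^{Cc^2}-1$, which is small for small $c$. The same testing argument applies, and the two bounds together prove (ii).

(iii) The stated condition is equivalent to $\Delta_n=o(n^{-1/2})$, so it is sufficient by (i). Conversely, suppose that $\Delta_n\ge cn^{-1/2}$ along a subsequence, and that an estimator with the stated property exists. For every error law,
$$E\|\varphi_n-\varphi\|_*^2\le C\lambda^{-2a}/n=o(n^{-1}).$$
Along the subsequence we then have $\|\wt\varphi-\varphi\|_*=o_p(n^{-1/2})=o_p(\Delta_n)$, uniformly over $\mathcal M_{q,s}$. By (\ref{sep}), the test constructed in (ii) has size tending to zero and power tending to one, uniformly in $\Theta$. This contradicts Theorem \ref{thm:hide}. \qed

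\begin{center}{\large\textbf{REFERENCES}}\end{center}

\refitem Bai, J. and Chen, Z. (2008). Testing multivariate distributions in GARCH models. {\it Journal of Econometrics} {\bf 143}, 19--36.

\refitem Boldin, M. V. (1982). Estimation of the distribution of noise in an autoregression scheme. {\it Theory of Probability and Its Applications} {\bf 27}, 866--871.

\refitem Bontemps, C. and Meddahi, N. (2012). Testing distributional assumptions: A GMM approach. {\it Journal of Applied Econometrics} {\bf 27}, 978--1012.

\refitem Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.

\refitem Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Annals of Statistics} {\bf 39}, 1012--1041.

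\refitem Chen, G. and Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. {\it Annals of Statistics} {\bf 29}, 748--762.

\refitem Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. In {\it International Conference on Machine Learning}, 2606--2615.

\refitem El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. {\it Journal of Machine Learning Research} {\bf 19}(5), 1--66.

\refitem Escanciano, J. C. and de U\~na-\'Alvarez, J. (2026). Goodness-of-fit tests for censored and truncated data: Maximum mean discrepancy over regular functionals. arXiv:2602.08108.

\refitem Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\it Annals of Statistics} {\bf 19}, 1257--1272.

\refitem Henze, N., Jim\'enez-Gamero, M. D. and Meintanis, S. G. (2019). Characterizations of multinormality and corresponding tests of fit, including for GARCH models. {\it Econometric Theory} {\bf 35}, 510--546.

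\refitem Jain, P., Kowshik, S. S., Nagaraj, D. and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. In {\it Advances in Neural Information Processing Systems} {\bf 34}.

\refitem Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. {\it Journal of Machine Learning Research} {\bf 26}(51), 1--60.

\refitem Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

\refitem Kreiss, J.-P. (1991). Estimation of the distribution function of noise in stationary processes. {\it Metrika} {\bf 38}, 285--297.

\refitem Lee, S. and Wei, C.-Z. (1999). On residual empirical processes of stochastic regression models with applications to time series. {\it Annals of Statistics} {\bf 27}, 237--261.

\refitem Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields} {\bf 113}, 221--253.

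\refitem Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. In {\it International Conference on Machine Learning}, 276--284.

\refitem Luo, D., Zhu, K., Gong, H. and Li, D. (2020). Testing error distribution by kernelized Stein discrepancy in multivariate time series models. arXiv:2008.00747.

\refitem Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. {\it Annals of Statistics} {\bf 24}, 307--335.

\refitem Nemirovsky, A. S. and Yudin, D. B. (1983). {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, New York.

\refitem Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. {\it SIAM Journal on Control and Optimization} {\bf 30}, 838--855.

\refitem Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In {\it Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. Institute of Mathematical Statistics.

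\refitem Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv preprint.

\end{document}
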